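# Priors Generated by Measure-Valued Pólya Urn Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the normalized composition of a measure-valued Pólya urn process converges almost surely, the law of the limit plays the role of a prior. We ask which priors arise in this way. Assuming only that the limit exists and is not constant, we prove that the average reinforcement converges to a constant $\lambda\in(0,\infty]$. If $\lambda<\infty$, the limit is a normalized Poisson shot noise, and each of its finite-dimensional distributions has, on the affine hull of its support, a lower semicontinuous density whose positivity set is convex. On an uncountable Polish space, this condition is also sufficient for a finite-dimensional prior to be generated with bounded deterministic reinforcement. On such a space, bounded reinforcement also generates the Pitman–Yor priors with non-negative parameters, while urns with $\lambda=\infty$ generate every prior. On a space without isolated points, balanced urns generate exactly the Dirichlet process mixtures.

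**Keywords:** urn schemes; predictive distributions; random probability measures; asymptotic exchangeability; Dirichlet process mixtures; regular variation

**MSC:** 60G57; 60G25; 60G09; 60J80; 60F15

## 1. Introduction

A Bayesian model for observations $(X_n)_{n\ge1}$ in a Polish space $\mathbb X$ can be specified through a prior or through a rule of prediction. Under exchangeability, the prior is the law of the limit of the predictive distributions. This description remains meaningful for other rules. If the predictive distributions converge weakly almost surely (a.s.) to a random probability measure $\tilde P$, the observations are asymptotically exchangeable and directed by $\tilde P$ ([1], Lemma 8.2). The law of $\tilde P$ is then the prior that the rule implicitly selects.

Fortini, Petrone and Sariev [2] proposed to take as predictive rule the normalized composition of a measure-valued Pólya urn process (MVPP) [3,4],

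$$
\mathbb P(X_{n+1}\in\cdot\mid X_1,\mu_1,\dots,X_n,\mu_n)=\frac{\mu_n(\cdot)}{\mu_n(\mathbb X)},\qquad \mu_n=\mu_{n-1}+R_{X_n}, \tag{1}
$$

where $R_x$ is a possibly random finite measure. When it converges, such a rule is an inexpensive approximation of an exchangeable scheme. In this work, we ask which exchangeable schemes can be reached: *what are the possible laws of $\tilde P$?*

An answer is known when (1) is exactly exchangeable and $R$ is deterministic and non-null. Sariev and Savov [5], building on [6], show that the prior is then a Dirichlet process mixture whose kernel is a conditional distribution of the base measure. Outside exchangeability, existing studies start from a particular type of reinforcement. Irreducibility-like assumptions lead to non-random limits [7], while urns that reinforce only the observed color can have random ones [2,8]. For the latter, with two colors, the absence of point masses is studied in [9]. Finite reducible urns are treated in [10], and finite triangular urns, including the degeneracy and absolute continuity of their limits, in [11]. Closest in spirit to our structure theorem is the work of Duquesne and Labbé [12] on one-type continuous-state branching processes. When such a population tends to infinity, the limiting shares of its ancestors come from a normalized subordinator if the mean is finite, and a single ancestor prevails otherwise.

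We make no irreducibility, spectral or moment assumption, and deduce the structure of the urn from the existence of a non-constant limit. Theorem 1 shows that $\mu_n(\mathbb X)/n$ must then converge to a constant $\lambda\in(0,\infty]$. If $\lambda<\infty$, then

$$
\tilde P=\frac{\sum_{i\ge1}e^{-\lambda\tau_i}Y_i}{\sum_{i\ge1}e^{-\lambda\tau_i}Y_i(\mathbb X)}, \tag{2}
$$

where $(\tau_i)$ is a Poisson process of rate $\mu_0(\mathbb X)$ and $(Y_i)$ is an independent sequence of i.i.d. random measures. In this regime, every finite-dimensional distribution of $\tilde P$ has, on the affine hull of its support, a lower semicontinuous (l.s.c.) density that is positive exactly on a convex set (Theorem 2).

We then prove converses for uncountable $\mathbb X$, where auxiliary colors are available. For finite-dimensional priors, the density condition is the only obstruction to being generated with bounded reinforcement (Theorem 4). For example, let $\mathbb X=[0,1]$ and $\tilde P=\tilde p\,\delta_1+(1-\tilde p)\delta_0$. With bounded reinforcement, $\tilde p$ can be uniform on $(1/3,2/3)$, or have any histogram density with positive heights on $(0,1)$. It cannot have the density $12(p-1/2)^2$, which vanishes at one interior point. All restrictions disappear if $\lambda=\infty$ is allowed (Proposition 1). For balanced urns, the conclusion of [5] that the prior is a Dirichlet process mixture survives without exchangeability, and every such mixture occurs if $\mathbb X$ has no isolated points (Theorem 5).

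Section 2 contains the definitions and the proof of (2). Section 3 derives the restrictions on the prior, and Section 4 constructs urns with a prescribed prior. Open points are discussed in Section 5.

## 2. Definitions and a Structure Theorem

Let $\mathbb X$ be a complete separable metric space. We write $\mathbb M_F(\mathbb X)$, $\mathbb M_F^*(\mathbb X)$ and $\mathbb M_P(\mathbb X)$ for the spaces of finite, finite non-null, and probability measures on its Borel sets. For a measure $\mu$, put $\mu(f)=\int f\,d\mu$, $|\mu|=\mu(\mathbb X)$ and $\mu'=\mu/|\mu|$. Convergence of measures is weak unless stated otherwise. A *prior* is a probability law on $\mathbb M_P(\mathbb X)$, and it is *non-degenerate* if it is not a point mass.

### 2.1. Urns and Their Families

An MVPP is determined by $\mu_0\in\mathbb M_F^*(\mathbb X)$ and a probability kernel $\mathcal R$ from $\mathbb X$ to $\mathbb M_F(\mathbb X)$. It evolves according to (1), where $R_{X_n}$ has law $\mathcal R_{X_n}$ given $X_n$ and the past ([2], Theorem 1). It is *deterministic* if each $\mathcal R_x$ is a point mass. It is *balanced* if, for some $r>0$, we have $|R_x|=r$ a.s. for every $x$. We put $\theta=|\mu_0|$.

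**Definition 1** (Generated Prior). *An MVPP generates the prior $\Pi$ if $\mu_n'\to\tilde P$ a.s. for some $\tilde P\sim\Pi$.*

We use the continuous-time embedding of Athreya and Karlin [13]. Let $M(t)$ start at $\mu_0$ and, when in state $\mu$, draw a color $x$ at rate $\mu(dx)$ and add a measure with law $\mathcal R_x$. If $\sigma_n$ is the time of the $n$th draw and $\sigma_0=0$, we may take $\mu_n=M(\sigma_n)$. The variables

$$
E_n=(\sigma_{n+1}-\sigma_n)|\mu_n|,\qquad n\ge0, \tag{3}
$$

are i.i.d. standard exponential and independent of $(\mu_n)$.

Since the rates are additive in $\mu$, each draw from the initial mass $\mu_0$ starts a *family* that evolves on its own. Thus, up to the explosion time $\lim_n\sigma_n\le\infty$,

$$
M(t)=\mu_0+\sum_{i\ge1}Z_i(t-\tau_i). \tag{4}
$$

Here $\tau_1<\tau_2<\cdots$ is a Poisson process of rate $\theta$. The $Z_i$ are i.i.d. continuous-time urns, independent of $(\tau_i)$, with $Z_i(0)\sim\int\mathcal R_x\,\mu_0'(dx)$ and $Z_i(t)=0$ for $t<0$. If a family explodes with positive probability, then $M$ explodes a.s. Otherwise, $M$ is a.s. non-explosive.

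### 2.2. Growth of the Urn and Form of the Limit

**Theorem 1.** *Let $(\mu_n)_{n\ge0}$ be an MVPP that generates a non-degenerate prior.*

*(i) There is a constant $\lambda\in(0,\infty]$ such that $|\mu_n|/n\to\lambda$ a.s.*

*(ii) If $\lambda<\infty$, then $M$ is non-explosive, and there is a non-random function $a(t)>0$, with $a(t+u)/a(t)\to e^{\lambda u}$ for every $u$, such that a.s.*

$$
\frac{Z_i(t)}{a(t)}\to Y_i,\qquad \frac{M(t)}{a(t)}\to G=\sum_{i\ge1}e^{-\lambda\tau_i}Y_i,\qquad 0<|G|<\infty. \tag{5}
$$

*The $Y_i$ are i.i.d. random finite measures, independent of $(\tau_i)$, and $\tilde P=G'$.*

By Fatou's lemma, $\lambda\le\sup_x\mathbb E|R_x|$, so (ii) applies whenever the mean reinforcement is bounded.

The idea of the proof is to delay the first few families. This changes the law of the process in an absolutely continuous way, so the proportions still converge. Comparing the limits for different delays then reveals how the total mass grows.

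In the next two lemmas, we assume the hypothesis of Theorem 1 and that $M$ is non-explosive. Put $\tau_0=0$ and

$$
M_n(t)=\mu_0+\sum_{i>n}Z_i(t+\tau_n-\tau_i),\qquad b_n(t)=|M_n(t-\tau_n)|,\qquad S(t)=|M(t)|.
$$

The process $M_n$ is a copy of $M$, independent of $(\tau_i,Z_i)_{i\le n}$. Let $\tilde P_n=\lim_tM_n(t)'$. Fix a bounded continuous $f$ such that $\tilde P(f)$ is not constant, and put $p_n=\tilde P_n(f)$. The sequence $(p_n)$ is obtained by shifting the i.i.d. sequence $(\tau_i-\tau_{i-1},Z_i)_{i\ge1}$, so it is stationary and ergodic. Consequently,

$$
\text{a.s., }(p_n)_{n\ge0}\text{ is not eventually constant.} \tag{6}
$$

**Lemma 1.** *Fix $n\ge1$, and let $H(t)=\sum_{i\le n}Z_i(t-\tau_i)$ and $B(t)=M(t)-H(t)$. For each $u\ge0$, the limit*

$$
q(u)=\lim_{t\to\infty}\big(H(t)+B(t+u)\big)'(f)
$$

*exists a.s. Moreover, $q(u)\to p_n$ in probability as $u\to\infty$.*

**Proof.** Let $\Xi=\{(\tau_i,Z_i)\}_{i\ge1}$, which is a marked Poisson process, and let $\Xi^*$ be an independent copy. Put $\Xi^u=\{(\tau_i+u,Z_i)\}_{i\le n}$. For a configuration $\chi$ of marked points, define the bounded functional

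$$
\Phi(\chi)=\limsup_{t\to\infty}\Big(\mu_0+\sum_{(s,z)\in\chi}z(t-s)\Big)'(f).
$$

The vector $(\tau_1,\dots,\tau_n)$ has density $\theta^ne^{-\theta s_n}$ on $\{0<s_1<\dots<s_n\}$. Hence the multivariate Mecke equation ([14], Theorem 4.4) gives, for measurable $\varphi\ge0$,

$$
\mathbb E[\varphi(\Xi^*\cup\Xi^u)]=\mathbb E[\varphi(\Xi)D_u],\qquad D_u=\sum e^{-\theta(s_n-u)},
$$

where the sum runs over all $n$-tuples $u<s_1<\dots<s_n$ of times in $\Xi$. In particular, the upper limit defining $\Phi(\Xi^*\cup\Xi^u)$ is a.s. a limit.

The $D_u$ have mean one and a law that does not depend on $u$, so they are uniformly integrable. Let $\Phi_u(\Xi)$ be the conditional expectation of $\Phi(\Xi)$ given the marked points with times in $(0,u]$. Since $\Phi_u(\Xi^*\cup\Xi^u)=\Phi_u(\Xi^*)$, martingale convergence gives

$$
\mathbb E\big|\Phi(\Xi^*\cup\Xi^u)-\Phi(\Xi^*)\big|\le\mathbb E\big[(1+D_u)\,|\Phi(\Xi)-\Phi_u(\Xi)|\big]\longrightarrow0 .
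$$

Given $\Xi^0$, the process $\Xi\setminus\Xi^0$ is distributed as $\Xi^*$ conditioned to have no points in $(0,\tau_n]$. Thus the law of $(\Xi^0,\Xi\setminus\Xi^0)$ is absolutely continuous with respect to that of $(\Xi^0,\Xi^*)$. The a.s. existence of the limit and the convergence in probability therefore persist when $\Xi^*$ is replaced by $\Xi\setminus\Xi^0$. Finally, the configuration $(\Xi\setminus\Xi^0)\cup\Xi^u$ has composition $H(t)+B(t+u)$ at time $t+u$, and $\Phi(\Xi\setminus\Xi^0)=p_n$. □

The next proof turns Lemma 1 into a relation of the type studied in de Haan's theory of regular variation ([15], Chapter 3).

**Lemma 2.** *There is a constant $\lambda\in(0,\infty]$ such that, a.s.,*

$$
S(t+u)/S(t)\to e^{\lambda u}\qquad\text{for all }u>0. \tag{7}
$$

*If $\lambda<\infty$, then, for every $n$, the ratio $b_n(t)/S(t)$ converges a.s. to some $\rho_n>0$.*

**Proof.** Fix $n$, write $b=b_n=|B|$, and work on the event $\{p_n\ne p_0\}$. Since $B(t)(f-p_n)=o(b(t))$, Lemma 1 shows that a.s., for all rational $u\ge0$,

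$$
\frac{H(t)(f-p_n)}{S(t)+b(t+u)-b(t)}\longrightarrow q(u)-p_n .
$$

For $u=0$, the limit is $p_0-p_n\neq0$. Dividing the two relations, we obtain

$$
\frac{b(t+u)-b(t)}{S(t)}\longrightarrow\Psi(u)\in[0,\infty],\qquad\text{where}\quad\frac1{1+\Psi(u)}=\frac{q(u)-p_n}{p_0-p_n}. \tag{8}
$$

The function $\Psi$ is non-decreasing and $\Psi(0)=0$. By the second assertion of Lemma 1, $\Psi(u)\to\infty$ as $u\to\infty$.

Suppose first that $\Psi$ takes the value $\infty$. For every $\epsilon>0$, there are rationals $0\le u_1<u_2<u_1+\epsilon$ with $\Psi(u_1)<\infty=\Psi(u_2)$. As $b\le S$, we have $b(t+u_1)=O(S(t))$, while $b(t+u_2)/S(t)\to\infty$. Therefore,

$$
\frac{S(t+\epsilon)}{S(t)}\ge\frac{S(t+u_2-u_1)}{b(t+u_2)}\cdot\frac{b(t+u_2)}{S(t)}\longrightarrow\infty,
$$

which is (7) with $\lambda=\infty$.

Suppose instead that $\Psi$ is finite, and choose a rational $v$ with $\Psi(v)>0$. We compare $b(t+u+v)-b(t+u)$ first with $S(t)$ and then with $S(t+u)$. By (8), for rational $u\ge0$,

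$$
\frac{S(t+u)}{S(t)}\longrightarrow\frac{\Psi(u+v)-\Psi(u)}{\Psi(v)}.
$$

The limit is finite, at least one, and multiplicative in $u$. It thus equals $e^{\lambda u}$ for some $\lambda\in[0,\infty)$, and the monotonicity of $S$ extends this to all real $u>0$.

By (6), the events $\{p_n\neq p_0\}$ cover a set of probability one. Hence (7) holds a.s. with the random exponent $\lambda=\lim_t t^{-1}\log S(t)\in[0,\infty]$. Let $\lambda_n$ be the exponent of $M_n$. Then $\lambda_n\le\lambda$ and the two variables have the same law, so $\lambda_n=\lambda$ a.s. By Kolmogorov's zero–one law, $\lambda$ is constant.

Now let $\lambda<\infty$. On $\{p_n\ne p_0\}$, the function $\Psi$ must be finite, and

$$
\frac{b(t)}{S(t)}\Big(\frac{b(t+v)}{b(t)}-1\Big)\longrightarrow\Psi(v)>0 .
$$

The first factor is at most one, and the second tends to $e^{\lambda v}-1$ by (7) applied to $M_n$. It follows that $\lambda>0$, and that $b_n/S$ has a positive limit on $\{p_n\ne p_0\}$.

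Applying this to $M_m$, we see that $b_n/b_m$ has a positive limit on $\{p_n\ne p_m\}$ for $n>m$. On $\{p_m=p_0\}$, use (6) to choose $n>m$ with $p_n\ne p_0$. Then $b_m/S=(b_n/S)/(b_n/b_m)$ also has a positive limit. □

**Proof of Theorem 1.** (i) If $M$ explodes, then $\sum_n1/|\mu_n|<\infty$ a.s. by (3). Since $|\mu_n|$ is non-decreasing, $|\mu_n|/n\to\infty$.

Otherwise, (7) holds. Together with monotonicity, it gives $S(t-u)/S(t)\le Ce^{-cu}$ for $0\le u\le t$, with some $c>0$ and a random $C<\infty$. By dominated convergence,

$$
\frac1{S(t)}\int_0^tS(s)\,ds\longrightarrow\frac1\lambda .
$$

At $t=\sigma_n$, the left-hand side equals $(E_0+\dots+E_{n-1})/|\mu_n|$. The strong law of large numbers proves (i).

(ii) Let $\lambda<\infty$, so that $M$ is non-explosive. Since $M(t+\tau_1)=Z_1(t)+M_1(t)$, Lemma 2 gives

$$
\frac{Z_1(t)}{|M_1(t)|}\longrightarrow\frac{\tilde P_0}{\rho_1}-\tilde P_1\qquad\text{a.s.}
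$$

The limit is a non-negative measure. It is non-null with positive probability, for otherwise $p_0=p_1$ a.s., contradicting (6).

Following an idea of Grey [16], we use a typical path of an independent process as the norming function. The processes $Z_1$ and $M_1$ are independent. By Fubini's theorem, there is a realization $a(\cdot)$ of $|M_1(\cdot)|$, satisfying (7), such that $Z_1(t)/a(t)\to Y_1$ a.s. with $\mathbb P(Y_1\ne0)>0$. The families are i.i.d., so for all $i$,

$$
Z_i(t)/a(t)\to Y_i\qquad\text{and}\qquad Z_i(t-\tau_i)/a(t)\to e^{-\lambda\tau_i}Y_i\qquad\text{a.s.} \tag{9}
$$

By (6), there is a.s. an index $i$ with $p_i\ne p_{i-1}$. For this index $b_i/b_{i-1}$ cannot tend to one, so

$$
|Z_i(t-\tau_i)|/S(t)\to\rho_{i-1}-\rho_i>0.
$$

Comparison with (9) shows that $S(t)/a(t)$ has a finite limit. Thus $M(t)/a(t)$ converges to a finite multiple $G$ of $\tilde P$. Moreover, $G\ne0$, because a.s. some $Y_j$ is non-null.

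Let $G_n=\lim_tM_n(t)/a(t)$. From (4) and (9),

$$
G=\sum_{i\le n}e^{-\lambda\tau_i}Y_i+e^{-\lambda\tau_n}G_n .
$$

Since $G_n\overset d=G$ and $\lambda>0$, the mass of the last term tends to zero in probability. It is non-increasing in $n$, so it tends to zero a.s., and (5) follows. □

Under the conditions of (ii), we have $\sigma_n\sim\lambda^{-1}\log n$. The number $L_n$ of families started during the first $n$ draws therefore satisfies

$$
L_n/\log n\to\theta/\lambda\qquad\text{a.s.}
$$

If only the observed color is reinforced and $\mu_0$ is diffuse, $L_n$ is the number of distinct observations. The logarithmic rate that is recalled in [2] for independent weights and for dominant colors thus holds for every such urn with a non-degenerate limit and $\lambda<\infty$.

## 3. Regularity of Generated Priors

**Definition 2** (Admissible Law). *A probability law on a finite-dimensional real vector space is admissible if, with respect to Lebesgue measure on the affine hull of its support, it has an l.s.c. density $g$, with values in $[0,\infty]$, such that $\{g>0\}$ is convex. Point masses are regarded as admissible.*

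The finite-dimensional distributions of $G$ in (5) are self-decomposable, so absolute continuity could be deduced from Sato's theorem [17]. We argue directly, because the converse in Section 4.2 requires the finer property in Definition 2.

**Theorem 2.** *Suppose that an MVPP generates a non-degenerate prior and that $\lambda<\infty$. Then the law of $\tilde P(F)$ is admissible for every bounded measurable $F:\mathbb X\to\mathbb R^k$.*

**Proof.** Discarding the null $Y_i$ in (5) only thins the Poisson process, so we may assume that $Y_i\ne0$. Let $\Sigma$ be the support of the law of $Y_1'(F)$. The vector $\tilde P(F)$ is a countable convex combination of the $Y_i'(F)$. If $\Sigma$ is a point, there is nothing to prove. Otherwise, identify its affine hull with $\mathbb R^d$, and let $C$ be the interior of its convex hull. Put

$$
u_i=e^{-\lambda\tau_i},\qquad y_i=|Y_i|\,(1,Y_i'(F))\in\mathbb R^{d+1},\qquad J=\sum_{i\ge1}u_iy_i=|G|\,(1,\tilde P(F)).
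$$

The events $\Omega_n=\{y_1,\dots,y_n\text{ span }\mathbb R^{d+1}\}$ increase to an event of probability one.

Condition on all the $y_i$ and on $(u_i)_{i>n}$. Then $(u_1,\dots,u_n)$ has a density proportional to $\prod_{i\le n}u_i^{-1}$ on the open set

$$
O_n=\{1>u_1>\dots>u_n>u_{n+1}\}.
$$

On $\Omega_n$, the vector $J$ is the image of $(u_1,\dots,u_n)$ under a surjective affine map $T_n$. Integrating over the fibers of $T_n$ and using Fatou's lemma, we find that $J$ has an l.s.c. conditional density $\phi_n$, which is positive on $T_n(O_n)$. Hence $\tilde P(F)$ has the l.s.c. conditional density

$$
g_n(x)=\int_0^\infty\phi_n(s,sx)\,s^d\,ds,
$$

and $g_n(x)>0$ whenever $(s,sx)\in T_n(O_n)$ for some $s>0$. By Fatou's lemma again, $g=\sum_n\mathbb E[g_n\mathbb 1_{\Omega_n\setminus\Omega_{n-1}}]$ is an l.s.c. density of $\tilde P(F)$.

Replace $g(x)$ by $\lim_{\epsilon\downarrow0}\operatorname{ess\,inf}_{\|z-x\|<\epsilon}g(z)$. This is still an l.s.c. version of the density. It dominates everywhere each l.s.c. function that it dominates almost everywhere. In particular,

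$$
g(x)\ge\mathbb E[g_n(x)\mathbb 1_{\Omega_n}]\qquad\text{for all }x\text{ and }n. \tag{10}
$$

The open set $\{g>0\}$ is contained in the closure of the open convex set $C$, and hence in $C$.

Conversely, fix $x\in C$. Then $(1,x)$ is interior to the convex cone generated by the support of $y_1$. It is therefore a combination, with positive coefficients, of points $e_1,\dots,e_n$ of that support which span $\mathbb R^{d+1}$. By splitting terms, we can make the coefficients distinct. After reordering and rescaling,

$$
(s,sx)=\sum_{i\le n}c_ie_i,\qquad 1>c_1>\dots>c_n>0,\quad s>0.
$$

A solution of a linear system of full row rank persists under small perturbations. Thus there is $\delta>0$ such that $\Omega_n$ holds and $(s,sx)\in T_n(O_n)$ on the event

$$
\Big\{\max_{i\le n}\|y_i-e_i\|<\delta,\quad u_{n+1}<\delta,\quad\Big\|\sum_{i>n}u_iy_i\Big\|<\delta\Big\}.
$$

This event has positive probability. Indeed, $(y_i)_{i\le n}$, $u_{n+1}$ and $\sum_{i>n}(u_i/u_{n+1})y_i$ are independent, and $u_{n+1}$ can be arbitrarily small. By (10), $g(x)>0$. Hence $\{g>0\}=C$. □

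**Corollary 1.** *Under the conditions of Theorem 2, each $\tilde P(A)$, with $A$ Borel, is either constant or absolutely continuous. Moreover, the weak support of the prior is convex.*

**Proof.** The first assertion is the case $F=\mathbb 1_A$. For the second, let $Q_0,Q_1$ belong to the support and let $Q$ be a convex combination of them. For bounded continuous $F$, the support of $\tilde P(F)$ is convex and contains $Q_0(F)$ and $Q_1(F)$, so it contains $Q(F)$. Hence every basic weak neighborhood of $Q$ has positive prior probability. □

For instance, no urn with bounded mean reinforcement generates a non-degenerate prior concentrated on the normal location family. Nor can such an urn give a sharp hypothesis $\{\tilde P(A)=c\}$ a probability strictly between zero and one.

## 4. Urns with a Prescribed Prior

We use two standard facts. The first concerns the stick-breaking weights of a Dirichlet process with parameter $\gamma>0$. These are $V_i=U_i\prod_{j<i}(1-U_j)$, where the $U_j$ are i.i.d. $\mathrm{Beta}(1,\gamma)$. If $\Gamma\sim\mathrm{Gamma}(\gamma,1)$ is independent of them, the points $\Gamma V_i$ form a Poisson process with intensity $\gamma x^{-1}e^{-x}dx$ ([18], Chapter 9). So do the points $e^{-\lambda\tau_i}\xi_i$, if the $\xi_i$ are i.i.d. standard exponential and $\gamma=\theta/\lambda$. For an independent i.i.d. sequence of random measures $(K_i)$, it follows that

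$$
\sum_{i\ge1}e^{-\lambda\tau_i}\xi_iK_i\overset d=\Gamma\sum_{i\ge1}V_iK_i . \tag{11}
$$

Second, an uncountable Polish space contains uncountably many disjoint Cantor sets, and all uncountable standard Borel spaces are isomorphic ([19], Sections 6 and 15). Given a random finite measure, one of these Cantor sets is a.s. null for it. We use the points of such a set as auxiliary colors that carry labels.

### 4.1. Bounded Reinforcement

**Theorem 3.** *Let $\mathbb X$ be uncountable and $\gamma>0$. Let $(K_i)$ be i.i.d. random elements of $\mathbb M_F^*(\mathbb X)$, independent of $(V_i)$, with $\mathbb E\log^+|K_1|<\infty$. Then $\sum_iV_iK_i$ is a.s. finite, and the law of $(\sum_iV_iK_i)'$ is generated by a deterministic MVPP with $1\le|R_x|\le2$. If $K_1$ is a.s. discrete, $\mu_n'$ converges a.s. in total variation.*

The construction uses a known feature of triangular urns [11]. A color that is fed by another one with the same growth rate outgrows it by a factor of order $t$.

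**Proof.** Take a Cantor set $N$ with $K_1(N)=0$ a.s., and a Borel isomorphism $c:\mathbb M_F^*(\mathbb X)\times\{0,1\}\to N$. For $\kappa\in\mathbb M_F^*(\mathbb X)$, put $r=|\kappa|/(1+|\kappa|)$ and

$$
R_{c(\kappa,0)}=\delta_{c(\kappa,0)}+r\delta_{c(\kappa,1)},\qquad R_{c(\kappa,1)}=r\delta_{c(\kappa,1)}+\kappa',\qquad R_x=\delta_x\quad(x\notin N).
$$

Let $\mu_0$ be $\gamma$ times the law of $c(K_1,0)$. The families then carry i.i.d. labels $K_i$.

Consider one family $Z$ with label $\kappa$, where $\kappa(N)=0$, and fix a measurable $f$ with $0\le f\le1$. Put

$$
u(t)=e^{-t}Z(t)(\{c(\kappa,0)\}),\quad v(t)=e^{-t}Z(t)(\{c(\kappa,1)\}),\quad w(t)=e^{-t}Z(t)(f\mathbb 1_{N^c}).
$$

These processes start from $1$, $r$ and $0$. Compensating their jumps and using $r=(1-r)|\kappa|$, we get

$$
du=dm_0,\qquad dv=(1-r)(|\kappa|u-v)\,dt+dm_1,\qquad dw=\kappa'(f)\,v\,dt+dm_2. \tag{12}
$$

The $m_j$ start at zero, and they are martingales because the reinforcement is bounded. Thus $\mathbb Eu(t)=1$, $\mathbb Ev(t)\le|\kappa|$ and $\mathbb Ew(t)\le|\kappa|t$. Before scaling by $e^{-t}$, all jumps are at most one. Hence $d\langle m_j\rangle\le e^{-t}(u+v+w)\,dt$, and

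$$
\mathbb E\langle m_j\rangle_\infty\le1+2|\kappa|.
$$

In particular, the $m_j$ converge a.s.

For every $\kappa$, the process $e^tu(t)$ is a standard Yule process. So $u(t)$ tends to a standard exponential variable $\xi$, and $\mathbb E\sup_tu(t)$ is a finite absolute constant. By (12), $v-m_1$ is an exponentially weighted average of its initial value and of the past values of $|\kappa|u-m_1$. Therefore,

$$
v(t)\to|\kappa|\xi,\qquad\sup_tv(t)\le1+|\kappa|\sup_tu(t)+2\sup_t|m_1(t)|.
$$

The last equation in (12) now gives $w(t)/t\to\xi\kappa(f)$. Taking $a(t)=(1+t)e^t$ and using Doob's inequality, we conclude that

$$
\frac{Z(t)(f)}{a(t)}\to\xi\kappa(f)\quad\text{a.s.},\qquad\mathbb E\Big[\sup_{t\ge0}\frac{|Z(t)|}{a(t)}\Big]\le C_0(1+|\kappa|), \tag{13}
$$

where $C_0$ is an absolute constant.

The logarithmic moment gives $\log^+|K_i|=o(i)$ a.s., so $\sum_ie^{-\tau_i}(1+|K_i|)<\infty$ a.s. Condition on $(\tau_i,K_i)_{i\ge1}$. By (13),

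$$
\sum_{i\ge1}\sup_{t\ge0}\frac{|Z_i(t-\tau_i)|}{a(t)}<\infty\qquad\text{a.s.}
$$

Dominated convergence in (4) then yields $M(t)(f)/a(t)\to\sum_ie^{-\tau_i}\xi_iK_i(f)$ a.s. Let $f$ run over a countable convergence-determining class that contains the constant one, and apply (11). This proves the first assertion.

If the $K_i$ are discrete, the same conditional argument applies to the indicators of their countably many atoms. Scheffé's lemma then gives convergence in total variation. □

**Corollary 2.** *If $\mathbb X$ is uncountable, every Pitman–Yor prior with discount $\alpha\in(0,1)$ and concentration $\vartheta\ge0$ is generated, with convergence in total variation, by a deterministic MVPP with $1\le|R_x|\le2$.*

**Proof.** For $\vartheta>0$, splitting each $\mathrm{PD}(0,\vartheta)$ weight according to an independent $\mathrm{PD}(\alpha,0)$ sequence produces $\mathrm{PD}(\alpha,\vartheta)$ weights ([20], Proposition 22). Apply Theorem 3 with $\gamma=\vartheta$ and with $K_1$ a Pitman–Yor process with parameters $(\alpha,0)$ and the given base measure.

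For $\vartheta=0$, let $K_1$ be the $\alpha$-stable completely random measure with that base measure. It has a finite logarithmic moment, and $K_1'$ has the required law. Given $(V_i)$, the sum $\sum_iV_iK_i$ is distributed as $(\sum_iV_i^\alpha)^{1/\alpha}K_1$, so Theorem 3 applies again. □

The case $\alpha=0$ is the classical Pólya sequence.

### 4.2. Finite-Dimensional Priors

We call a prior *finite-dimensional* if it is concentrated on a finite-dimensional vector space of finite signed measures. Examples are priors on the probabilities of finitely many categories, and priors on the weights of a mixture with finitely many known components.

**Theorem 4.** *Let $\mathbb X$ be uncountable, and let $\Pi$ be a non-degenerate finite-dimensional prior. The following are equivalent:*

*(a) $\Pi$ is generated by an MVPP with $\lambda<\infty$;*

*(b) $\Pi$ is generated by a deterministic MVPP with $1\le|R_x|\le2$;*

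*(c) $\Pi$ is admissible.*

**Proof.** Clearly, (b) implies (a). Theorem 2 shows that (a) implies (c), on choosing $F$ so that $\mu\mapsto\mu(F)$ is injective on the space carrying $\Pi$.

Assume (c). We build the density of $\Pi$ one piece at a time, using components whose masses are on such different scales that they hardly mix.

Identify the affine hull of the support with $\mathbb R^d$, and let $g$ be as in Definition 2. The set $C=\{g>0\}$ is open and convex, and its points are probability measures on $\mathbb X$. By a *bump*, we mean a Lipschitz probability density with compact support in $C$. For bumps $h_k$ and constants $\gamma_k\in(0,2^{-k}]$ and $\beta_k\ge1$, to be chosen below, put

$$
G^{(k)}=\beta_k\Gamma_k\sum_{i\ge1}V_{k,i}Q_{k,i}.
$$

Here $\Gamma_k\sim\mathrm{Gamma}(\gamma_k,1)$, the $(V_{k,i})_i$ are stick-breaking weights with parameter $\gamma_k$, and the $Q_{k,i}$ have density $h_k$. All these objects are independent.

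*Step 1: a uniform Lipschitz bound.* We claim that $(G^{(1)}+\dots+G^{(k)})'$ has a density $\pi_k$ whose Lipschitz constant is bounded in terms of $k$, $d$ and $h_1,\dots,h_k$ only.

This random vector is a convex combination of the $Q_{j,i}$, with weights that are independent of them. The largest weight $W$ satisfies

$$
W\ge k^{-1}\min_{j\le k}\max_iV_{j,i}.
$$

Condition on the weights and on all the $Q_{j,i}$ except the one with weight $W$. The conditional density is a translate of $W^{-d}h_j(\cdot/W)$, and its Lipschitz constant is $W^{-d-1}\operatorname{Lip}(h_j)$. Since $\gamma_j\le1$, for every integer $m\ge1$,

$$
\mathbb P\Big(\max_iV_{j,i}<\frac1{2m}\Big)\le\mathbb P\Big(\sum_{i>m}V_{j,i}>\frac12\Big)\le2\Big(\frac{\gamma_j}{1+\gamma_j}\Big)^m\le2^{1-m}.
$$

Thus $\mathbb E[W^{-d-1}]$ is bounded in terms of $k$ and $d$, which proves the claim. Note also that $\pi_k$ vanishes outside the convex hull $C_k$ of the supports of $h_1,\dots,h_k$. Since $C$ is convex, $C_k$ is a compact subset of $C$.

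*Step 2: choice of the parameters.* Put $\ell_k=1-2^{-k}$. We arrange inductively that

$$
\ell_k\pi_k<g\qquad\text{on }C, \tag{14}
$$

starting from $\ell_0\pi_0:=0$. Suppose that (14) holds for $k-1$. The function $g-\ell_{k-1}\pi_{k-1}$ is l.s.c. and positive on $C$, and has integral $2^{1-k}$. It is an increasing limit of non-negative Lipschitz functions with compact support in $C$. Scaling down one whose integral exceeds $2^{-k}$, we obtain a bump $h_k$ such that

$$
\ell_{k-1}\pi_{k-1}+2^{-k}h_k<g\qquad\text{on }C. \tag{15}
$$

Set $\beta_1=1$ and $\beta_k=(\ell_k/\ell_{k-1})^{1/\gamma_k}$ for $k\ge2$. Let $\gamma_k\downarrow0$, keeping the earlier parameters fixed. Then $V_{k,1}\to1$ in probability, so $(G^{(k)})'$ converges in law to $h_k$. Moreover, $\Gamma_k^{\gamma_k}$ converges in law to the uniform distribution on $(0,1)$. For $k\ge2$, the mass

$$
|G^{(k)}|=\big(\Gamma_k^{\gamma_k}\,\ell_k/\ell_{k-1}\big)^{1/\gamma_k}
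$$

therefore converges in law to a variable that equals $0$ with probability $\ell_{k-1}/\ell_k$ and $\infty$ otherwise. This mass is independent of $(G^{(k)})'$ and of the earlier components. Consequently, for every $k\ge1$,

$$
\ell_k\pi_k\longrightarrow\ell_{k-1}\pi_{k-1}+2^{-k}h_k
$$

weakly. By Step 1 and the Arzelà–Ascoli theorem, the convergence is uniform. The gap in (15) is l.s.c. and positive, so it is bounded away from zero on $C_k$. Hence (14) holds for all sufficiently small $\gamma_k$, and we fix one such value.

*Step 3: passage to the limit.* Let $\gamma=\sum_k\gamma_k$. Define $K_1$ by choosing $k$ with probability $\gamma_k/\gamma$ and setting $K_1=\beta_kQ$, where $Q$ has density $h_k$. Then

$$
\mathbb E\log^+|K_1|=\frac1\gamma\sum_{k\ge2}\log\frac{\ell_k}{\ell_{k-1}}=\frac{\log2}{\gamma}<\infty .
$$

By superposition of the Poisson processes $(\Gamma_kV_{k,i})_i$, the sum $\sum_kG^{(k)}$ is distributed as $\Gamma\sum_iV_iK_i$. By Theorem 3, it is a.s. finite, and the law $\Pi^*$ of its normalization is generated as in (b). For bounded continuous $\varphi\ge0$, inequality (14) gives

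$$
\int\varphi\,d\Pi^*=\lim_{k\to\infty}\int\varphi\,\pi_k\,dx\le\int\varphi\,g\,dx=\int\varphi\,d\Pi .
$$

Both laws have total mass one, so $\Pi^*=\Pi$. □

### 4.3. Balanced Reinforcement

By a *Dirichlet process mixture* with parameter $\gamma$, we mean the law of $\sum_iV_iQ_i$, where the $Q_i$ are i.i.d. random probability measures, independent of $(V_i)$.

**Theorem 5.** *A prior generated by a balanced MVPP with $|R_x|=r$ is a Dirichlet process mixture with parameter $\theta/r$. Conversely, if $\mathbb X$ has no isolated points, every Dirichlet process mixture is generated by a deterministic balanced MVPP.*

**Proof.** The first assertion is trivial for a degenerate prior. Otherwise, Theorem 1 applies with $\lambda=r$. The process $|Z_i(t)|/r$ is a Yule process of rate $r$, independent of the sequence of successive states of $Z_i$. Hence $e^{-rt}|Z_i(t)|\to r\xi_i$, with $\xi_i$ standard exponential. Comparison with (5) shows that $Y_i=c\,\xi_iQ_i$ for a constant $c>0$, where $Q_i=\lim_tZ_i(t)'$. This limit depends only on the successive states, so it is independent of $\xi_i$. Now apply (11).

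For the converse, choose for each $k\ge1$ a countable Borel partition $(A_{k,j})_j$ of $\mathbb X$ into non-empty sets of diameter at most $1/k$. Every non-empty open set contains a nowhere dense Cantor set. We can therefore choose, one at a time, pairwise disjoint nowhere dense Cantor sets $N_{k,j}$, each contained in a ball of radius $1/k$ centered in $A_{k,j}$. Take Borel isomorphisms $c_{k,j}:\mathbb M_P(\mathbb X)\to N_{k,j}$, and put

$$
Q^{[k]}=\sum_jQ(A_{k,j})\,\delta_{c_{k,j}(Q)},\qquad R_{c_{k,j}(Q)}=Q^{[k+1]},\qquad\mu_0=\gamma\,\mathbb E\big[Q_1^{[1]}\big],
$$

with $R_x=\delta_x$ for the remaining colors. Then $Q^{[k]}\to Q$ as $k\to\infty$, and the families carry i.i.d. labels $Q_i$.

A family with label $Q$ has composition $\sum_{k\ge2}n_k(t)Q^{[k]}$, where the $n_k(t)$ are the generation sizes of a standard Yule process. Each $n_k(t)$ is non-decreasing with mean $t^{k-2}/(k-2)!$, so it is a.s. $o(e^t)$. Hence $e^{-t}Z_i(t)\to\xi_iQ_i$ a.s., with $\xi_i$ standard exponential and independent of $Q_i$. Since $\mathbb E\sup_te^{-t}|Z_i(t)|<\infty$, we can sum over the families as in the proof of Theorem 3, and (11) identifies the limit. □

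### 4.4. Superlinear Growth

The last result shows that the condition $\lambda<\infty$ cannot be removed from Theorems 2 and 4.

**Proposition 1.** *If $\mathbb X$ is uncountable, every prior $\Pi$ is generated, with convergence in total variation, by a deterministic MVPP such that $|\mu_n|/n\to\infty$ a.s.*

**Proof.** Take a Cantor set $N$ that is null for $\Pi$-almost every $Q$, and a Borel isomorphism $c:\mathbb M_P(\mathbb X)\times\{0,1,\dots\}\to N$. Let $\mu_0$ be the law of $c(Q,0)$ under $\Pi$, and put

$$
R_{c(Q,k)}=2^k\delta_{c(Q,k+1)}+4^kQ,\qquad R_x=0\quad(x\notin N).
$$

Call $k$ the level of $c(Q,k)$. The families have i.i.d. labels $Q_i\sim\Pi$, and the times and levels of their draws are independent of the labels.

Within a family, the mean time between the first draws at levels $k$ and $k+1$ is at most $2^{-k}$. Thus family $i$ explodes at a finite age $\zeta_i$. Draws outside $N$ do not change the rates, so infinitely many of its draws lie in $N$. By induction on $k$, only finitely many of them have level $k$, since the rate of such draws stays bounded before $\zeta_i$. The levels drawn therefore tend to infinity.

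The times $\tau_i+\zeta_i$ are a.s. distinct and tend to infinity. Their minimum is the explosion time of $M$, and it is attained at a unique index $I$ that is independent of the labels. Up to that time, the other families contribute a finite mass. Each level-$k$ draw of family $I$ contributes $4^kQ_I$ and a further mass $2^k$. It follows that $\mu_n'\to Q_I$ in total variation, and $Q_I\sim\Pi$. Explosion gives $|\mu_n|/n\to\infty$, as in the proof of Theorem 1. □

## 5. Discussion

An urn with a non-constant limit has a deterministic asymptotic mean reinforcement $\lambda>0$. When $\lambda$ is finite, it also has a Malthusian parameter and a non-random norming. These properties are usually obtained from assumptions on the reinforcement, whereas here they follow from the convergence of the proportions. The resulting restrictions hold on every Polish space, including a finite one. They show that additive rules of the form (1) with bounded mean reinforcement cannot represent priors with non-convex support, or priors that leave a sharp hypothesis with probability strictly between zero and one.

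On suitable color spaces, the class of generated priors is determined exactly in three settings: arbitrary urns, balanced urns, and finite-dimensional priors with $\lambda<\infty$. For infinite-dimensional priors and unbalanced urns with $\lambda<\infty$, we have only shown that the class lies between those described by Theorems 3 and 1. Its exact description is left open.

Finally, the constructions in Section 4 are existence results. They rely on auxiliary colors, and they reproduce the prior but not, in general, the Bayesian predictions at finite sample sizes. It would be of interest to know which priors remain attainable when $x\mapsto R_x$ is required to be continuous, or when only finitely many auxiliary colors are allowed.
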